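\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Res}{\mathcal{J}}
\newcommand{\Enc}{\mathcal{E}_M}
\newcommand{\Dec}{\mathcal{D}_M}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\F}{\tilde{\mathcal{F}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Qh}[1]{\hat{Q}^{(#1)}}
\newcommand{\nrm}[1]{\|#1\|_{\infty}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{Universal Approximation Theorem for Deep Q-Learning via Nonexpansive Interpolation}
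\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Universal Approximation Theorem (UAT) of Qi states that a residual Deep
Q-Network (DQN) whose blocks imitate Bellman updates can uniformly approximate
the optimal Q-function of a controlled diffusion. The original argument
propagates Lipschitz constants through the exact and the approximate value
iterations, in order to apply an assumed UAT for neural operators. This paper
gives a short proof without any of these ingredients. We write down one ReLU
block, consisting of a maximum over actions followed by an affine map, and use
it in every layer. A three-term identity shows that a layer contracts the
error, up to the oscillation on the grid scale of functions fixed in advance.
Continuity is therefore the only regularity needed. We recover the theorem with
the original depth and without the neural operator assumption. When the initial
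estimate satisfies the terminal condition, the layers follow value iteration
step by step, and the required depth does not depend on the accuracy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep Q-Networks (DQNs, see \citealp{mnih2015}) represent the optimal
action-value function $Q^*$ of a Markov Decision Process (MDP) by a neural
network. Since $Q^*$ is the limit of value iteration, it is natural to ask for a
Universal Approximation Theorem (UAT) in which each layer carries out one
Bellman update. \citet[Theorem~4.4]{qi2025} formulated such a theorem for
controlled diffusions and residual networks of operator blocks.

The argument given there is organized around regularity. It first bounds the
Lipschitz constants of the exact iterates. It then assumes a UAT for neural
operators with Lipschitz outputs, and runs a second Lipschitz recursion to keep
the network iterates inside a compact set on which the blocks are accurate. This
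step is delicate, because the set depends on the block and the block depends on
the set. Moreover, two of the regularity claims fail as stated: the Bellman
operator need not preserve continuity, and $Q^*$ need not be Lipschitz in time
(Appendix~\ref{app:examples}). The later work \citet{qi2026} obtains regularity
from Schauder estimates, under the additional hypothesis of uniform ellipticity.

In numerical dynamic programming, stability usually has a different source.
Interpolation by convex combinations does not increase the supremum norm, so it
preserves the Bellman contraction and turns the problem into a finite MDP. This
is the method of averagers of \citet{gordon1995} (see also
\citealp{tsitsiklis1996,kushner2001,stachurski2008}). Value iteration for a
finite MDP is in turn a recurrent network of linear maps and maxima, as in the
Value Iteration Networks of \citet{tamar2016}.

This paper combines these two known ideas to prove Qi's theorem. Our
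contributions are:
\begin{enumerate}
\item We replace both Lipschitz recursions and the operator UAT by one
inequality for an explicit residual block (Lemma~\ref{lem:block}). It holds for
\emph{every} continuous input, so the network iterates need not be confined to a
compact set.
\item We obtain the continuity of $Q^*$ by restricting the Bellman operator to
functions with the correct terminal value, where value iteration stops after
finitely many steps (Lemma~\ref{lem:bellman}).
\item We deduce the error bound, the accuracy of the blocks, and the
correspondence between layers and iterations from that one inequality
(Theorem~\ref{thm:main}). The proof uses no approximation theorem for networks
and no backward stochastic differential equation.
\end{enumerate}

Section~\ref{sec:prelim} fixes the model and the architecture.
Section~\ref{sec:iteration} treats the Bellman operator, and
Section~\ref{sec:uat} gives the construction and the main theorem.
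Section~\ref{sec:size} counts the weights and Section~\ref{sec:conclusion}
concludes. Appendices~\ref{app:bellman} to~\ref{app:main} contain the whole
proof. Appendices~\ref{app:classes} and~\ref{app:examples}, on which it does not
depend, cover other classes of networks and two examples.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Continuous-Time Markov Decision Process}

The setting is that of \citet{qi2025}. Fix a horizon $T>0$, a holding time
$\delta>0$ and a discount rate $\lambda>0$, and put $\gamma=e^{-\lambda\delta}<1$.
For a state space $\St\subset\R^n$ and an action space $\Ac\subset\R^m$, let
$K_S=[0,T]\times\St$ and $K_Q=K_S\times\Ac$. On both products, the distance $d$
is the sum of the Euclidean distances in the factors. For $x=(t,s,a)\in K_Q$,
the state under the constant action $a$ solves
\begin{equation}\label{eq:sde}
ds^x_u=h(u,s^x_u,a)\,du+\sigma(u,s^x_u,a)\,dW_u,\quad u\in[t,T],\qquad s^x_t=s,
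\end{equation}
where $W$ is a standard, possibly multidimensional, Brownian motion. As in the
original model, the state takes its values in $\St$, which is where the
coefficients are defined. The running reward is $r$ and the terminal reward
is $g$.

\begin{assumption}[MDP Coefficients and Rewards]\label{ass:mdp}
The sets $\St$ and $\Ac$ are nonempty and compact. The functions $h,\sigma,r$ on
$K_Q$ and $g$ on $\St$ are Lipschitz, and hence bounded.
\end{assumption}

For $Q\in C(K_Q)$, define $V_Q\in C(K_S)$ by $V_Q(z)=\max_{a\in\Ac}Q(z,a)$. With
$\tau=\min(t+\delta,T)$, the Bellman operator is
\begin{equation}\label{eq:bellman}
\B Q=b+PV_Q,
\end{equation}
where
\begin{align*}
b(x)&=\Ex\left[\int_t^{\tau}e^{-\lambda(u-t)}r(u,s^x_u,a)\,du
      +\ind{t+\delta>T}\,e^{-\lambda(T-t)}g(s^x_T)\right],\\
(PV)(x)&=\ind{t+\delta\le T}\;\gamma\,\Ex\,V(t+\delta,s^x_{t+\delta}).
\end{align*}
The function $b$ is bounded, and $P$ is a linear map from $C(K_S)$ to bounded
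functions on $K_Q$ with $\nrm{PV}\le\gamma\nrm{V}$. The Bellman residual is
$\Res(Q)=\B Q-Q$. The optimal Q-function $Q^*$ is the fixed point of $\B$ in
$C(K_Q)$; its existence and uniqueness are part of Lemma~\ref{lem:bellman}.

\subsection{Deep Q-Network Architecture}

An encoder $\Enc$ samples a function at $M$ points of $K_Q$, and a decoder
$\Dec:\R^M\to C(K_Q)$ interpolates such samples. Starting from an initial
estimate $\Qh0\in C(K_Q)$, for instance $0$, a network of depth $L$ computes
\begin{equation}\label{eq:dqn}
\Qh{l+1}=\Qh l+\F_{\theta_l}(\Qh l),\qquad
\F_{\theta_l}=\Dec\circ\Net_{\theta_l}\circ\Enc,\qquad 0\le l<L,
\end{equation}
where each $\Net_{\theta_l}:\R^M\to\R^M$ is a neural network. Its output is
$\Qh L$.

\section{Optimal Q-function via a Finite Iterative Scheme}
\label{sec:iteration}

The indicators in \eqref{eq:bellman} can make $\B Q$ jump at $t=T-\delta$. No
jump occurs for $Q$ in
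\[
C_g=\{Q\in C(K_Q):\ Q(T,s,a)=g(s)\text{ for all }s,a\}.
\]
This set contains $g$, regarded as a function on $K_Q$.

\begin{lemma}[Properties of $\B$]\label{lem:bellman}
Let Assumption~\ref{ass:mdp} hold and put $H=\lceil T/\delta\rceil$.
\begin{enumerate}[label=(\alph*)]
\item $\nrm{\B Q-\B U}\le\gamma\nrm{Q-U}$ for all $Q,U\in C(K_Q)$.
\item $\B$ maps $C_g$ into $C_g$.
\item $\B$ has exactly one fixed point $Q^*$ in $C(K_Q)$, and $\B^HQ=Q^*$ for
all $Q\in C_g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:bellman}.
\end{proof}

\section{Universal Approximation via an Explicit Network Construction}
\label{sec:uat}

Fix a mesh $\rho>0$. Let $z_1,\dots,z_I$ be a maximal family in $K_S$ with
mutual distances at least $\rho$; it is finite by compactness. Put
\[
\varphi_i(z)=\frac{(\rho-d(z,z_i))_+}{\sum_k(\rho-d(z,z_k))_+}.
\]
By maximality the denominator is positive, so it has a positive minimum on
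$K_S$. The $\varphi_i$ are thus Lipschitz, nonnegative and sum to one, and
$\varphi_i(z_k)=\ind{i=k}$. Define points $a_1,\dots,a_J$ and functions $\psi_j$
on $\Ac$ in the same way. With $M=IJ$, set
\[
\Enc f=\big(f(z_i,a_j)\big)_{i,j},\qquad
(\Dec v)(z,a)=\sum_{i,j}v_{ij}\,\varphi_i(z)\psi_j(a),\qquad
\Pi=\Dec\Enc .
\]
For a bounded function $f$ on $K_Q$, let
$\omega(f)=\sup\{|f(x)-f(x')|:d(x,x')\le2\rho\}$. The number $\Pi f(x)$ is a
convex combination of values of $f$ at points within $2\rho$ of $x$, and
$\Enc\Dec$ is the identity. Hence
\begin{equation}\label{eq:pi}
\nrm{\Pi f}\le\nrm f,\qquad \nrm{f-\Pi f}\le\omega(f),\qquad \Pi\Dec=\Dec .
\end{equation}

Our block is $\F=\Dec\circ\Net\circ\Enc$, where
\begin{equation}\label{eq:net}
\Net(v)=\Enc b+\sum_{i=1}^I\Big(\max_{j}v_{ij}\Big)\,\Enc P\varphi_i-v .
\end{equation}
Here $\Enc b$ and $\Enc P\varphi_i$ are fixed vectors in $\R^M$. Since
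$y=y_+-(-y)_+$ and $\max(y,y')=y+(y'-y)_+$, the map $\Net$ is exactly a ReLU
network.

\begin{lemma}[One-Layer Estimate]\label{lem:block}
For all $Q,U\in C(K_Q)$,
\[
\nrm{Q+\F(Q)-\B U}\le\gamma\nrm{Q-U}+\nrm{Q-\Pi Q}+\omega(U)+\omega(\B U).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:block}.
\end{proof}

The oscillations in this bound involve only the comparison function $U$, and the
function $Q-\Pi Q$ does not change from one layer to the next. We can therefore
choose the mesh without knowing anything about the later iterates.

\begin{theorem}[UAT for DQNs via Iterative Refinement]\label{thm:main}
Let Assumption~\ref{ass:mdp} hold. Fix $\epsilon>0$, an initial estimate
$\Qh0\in C(K_Q)$, and a compact set $\K\subset C(K_Q)$ with
$\Res(\K)\subset C(K_Q)$, for example any compact subset of $C_g$. For every
sufficiently small $\rho$, the network \eqref{eq:dqn} with the block $\F$ in
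every layer has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $L\ge0$, we have
$\nrm{\Qh L-Q^*}\le\gamma^L\nrm{\Qh0-Q^*}+\epsilon/2$. In particular,
\[
\nrm{\Qh L-Q^*}<\epsilon
\qquad\text{as soon as}\qquad \gamma^L\nrm{\Qh0-Q^*}<\epsilon/2 .
\]
\item For all $Q\in\K$, we have $\nrm{\F(Q)-\Res(Q)}\le(1-\gamma)\epsilon/2$.
Moreover, $\F$ maps bounded subsets of $C(K_Q)$ to uniformly bounded, uniformly
Lipschitz families.
\item If $\Qh0\in C_g$, then for all $l\ge0$,
\[
\nrm{\Qh l-\B^l\Qh0}\le\epsilon/2
\qquad\text{and}\qquad
\nrm{\F(\Qh l)-\Res(\Qh l)}<\epsilon .
\]
In particular, $\nrm{\Qh L-Q^*}<\epsilon$ for every $L\ge\lceil T/\delta\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[On the original statement]\label{rem:compare}
Theorem~4.4 of \citet{qi2025} asks for a depth, a discretization common to all
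layers, and blocks with the accuracy and Lipschitz properties of Assumption~4.1
of that paper, such that the final error is below $\epsilon$. With $\Qh0=0$,
part (a) gives this error for every $L>\ln(2\nrm{Q^*}/\epsilon)/(\lambda\delta)$,
which includes the depth chosen there. Part (b) proves the two properties of the
blocks instead of assuming them. Its condition $\Res(\K)\subset C(K_Q)$ is also
present in that assumption, and is necessary because blocks have continuous
outputs.

In case (c), the two properties hold with accuracy $\epsilon$ on the compact set
$\K_{\mathrm{target}}=\K\cup\{\Qh0,\dots,\Qh{L-1}\}$. This set contains the
input of every block, and it is uniformly Lipschitz whenever $\K\cup\{\Qh0\}$
is. Any smaller tolerance per block is obtained by decreasing $\epsilon$. The
hypothesis $\Qh0\in C_g$ cannot be omitted from (c), whatever blocks are used
(Appendix~\ref{app:examples}). Other activation functions, and the abstract class
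of Assumption~4.1, are treated in Appendix~\ref{app:classes}.
\end{remark}

\section{Network Size and Curse of Dimensionality}
\label{sec:size}

Computing the maxima in \eqref{eq:net} in pairs takes $\lceil\log_2J\rceil$
hidden layers with $O(M)$ nonzero weights each, and the final affine map has
$O(MI)$ weights. All blocks share these $O(M^2)$ weights. For comparison, the
discussion in \citet[Section~5]{qi2025}, based on generic approximation rates,
leads to a count exponential in $M$.

The grid itself remains subject to the curse of dimensionality: a volume
comparison gives only $M=O(\rho^{-(1+n+m)})$ as $\rho\to0$. Bounds polynomial in
the dimension are known in a different setting, with finitely many actions, $L^2$
error, and data that networks can approximate efficiently \citep{jentzen2025}.

\section{Conclusion and Contributions}
\label{sec:conclusion}

The UAT for residual DQNs rests on two elementary facts:
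\begin{enumerate}
\item \textbf{Continuity:} Value iteration started from the terminal reward stays
continuous and reaches $Q^*$ in finitely many steps.
\item \textbf{Stability:} Sampling, maximizing and averaging are nonexpansive, so
a layer built from them keeps the contraction factor of the Bellman operator on
every grid.
\end{enumerate}
Together they make the propagation of Lipschitz constants and the hypothesis on
neural operators unnecessary.

\begin{thebibliography}{10}

\bibitem[Gordon(1995)]{gordon1995}
G.~J. Gordon.
Stable function approximation in dynamic programming.
In \emph{International Conference on Machine Learning}, pages 261--268, 1995.

\bibitem[Jentzen et~al.(2025)]{jentzen2025}
A.~Jentzen, K.~Kleinberg, and T.~Kruse.
Deep neural networks can provably solve Bellman equations for Markov decision
processes without the curse of dimensionality.
arXiv:2506.22851, 2025.

\bibitem[Kushner and Dupuis(2001)]{kushner2001}
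H.~J. Kushner and P.~Dupuis.
\emph{Numerical Methods for Stochastic Control Problems in Continuous Time}.
Springer, second edition, 2001.

\bibitem[Leshno et~al.(1993)]{leshno1993}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can
approximate any function.
\emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem[Mnih et~al.(2015)]{mnih2015}
V.~Mnih et~al.
Human-level control through deep reinforcement learning.
\emph{Nature}, 518:529--533, 2015.

\bibitem[Qi(2025)]{qi2025}
Q.~Qi.
Universal approximation theorem for deep Q-learning via FBSDE system.
arXiv:2505.06023, 2025.

\bibitem[Qi(2026)]{qi2026}
Q.~Qi.
Deep Q-learning on H\"older spaces.
arXiv:2606.16846, 2026.

\bibitem[Stachurski(2008)]{stachurski2008}
J.~Stachurski.
Continuous state dynamic programming via nonexpansive approximation.
\emph{Computational Economics}, 31:141--160, 2008.

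\bibitem[Tamar et~al.(2016)]{tamar2016}
A.~Tamar, Y.~Wu, G.~Thomas, S.~Levine, and P.~Abbeel.
Value iteration networks.
In \emph{Advances in Neural Information Processing Systems}, 2016.
arXiv:1602.02867.

\bibitem[Tsitsiklis and Van~Roy(1996)]{tsitsiklis1996}
J.~N. Tsitsiklis and B.~Van~Roy.
Feature-based methods for large scale dynamic programming.
\emph{Machine Learning}, 22:59--94, 1996.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:bellman} (Properties of the Bellman Operator)}
\label{app:bellman}

\begin{proof}
\textbf{Part (a).} We have $\B Q-\B U=P(V_Q-V_U)$ and
$\nrm{V_Q-V_U}\le\nrm{Q-U}$.

\medskip\noindent\textbf{Part (b).}
Extend each path by $s^x_u=s$ for $u<t$. We first recall why it depends
continuously on $x$. Let $x'=(t',s',a')$, say with $t\le t'$, and put
$\Delta(u)=\Ex\sup_{v\le u}\|s^x_v-s^{x'}_v\|^2$. By \eqref{eq:sde}, the
difference of the paths is the sum of $s-s'$, integrals of bounded coefficients
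over a subinterval of $[t,t']$, and integrals after $t'$ of differences of
Lipschitz coefficients. The Cauchy--Schwarz inequality, Doob's inequality and
It\^o's isometry give
\[
\Delta(u)\le C\big(\|s-s'\|^2+|t-t'|+\|a-a'\|^2\big)+C\int_0^u\Delta(v)\,dv,
\]
with $C$ independent of $x,x',u$. By Gronwall's inequality, $\Delta(T)\to0$ as
$d(x,x')\to0$.

If $Q\in C_g$, then $g=V_Q(T,\cdot)$, and the two cases in \eqref{eq:bellman}
merge:
\begin{equation}\label{eq:merged}
(\B Q)(x)=\Ex\left[\int_t^{\tau}e^{-\lambda(u-t)}r(u,s^x_u,a)\,du
+e^{-\lambda(\tau-t)}V_Q(\tau,s^x_\tau)\right].
\end{equation}
Since $\tau=\min(t+\delta,T)$ is continuous in $t$, the bracket is a bounded
continuous function of the pair $(x,s^x)\in K_Q\times C([0,T];\St)$. This pair is
continuous in probability as a function of $x$, so $\B Q$ is continuous by
bounded convergence. At $t=T$ its value is $g(s)$.

\medskip\noindent\textbf{Part (c).}
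By \eqref{eq:merged}, if two members of $C_g$ agree for $t\ge T-k\delta$, where
$k\ge0$, then their images agree for $t\ge T-(k+1)\delta$. All members agree at
$t=T$, so $\B^H$ is constant on $C_g$. Call its value $Q^*$. Then
$\B Q^*=\B(\B^Hg)=\B^H(\B g)=Q^*$. Any fixed point $Q\in C(K_Q)$ satisfies
$Q(T,s,a)=b(T,s,a)=g(s)$, so it lies in $C_g$ and equals $\B^HQ=Q^*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:block} (One-Layer Estimate)}
\label{app:block}

\begin{proof}
Put $\bar V=\sum_i\big(\max_jQ(z_i,a_j)\big)\varphi_i$. By \eqref{eq:net} and
linearity, $\F(Q)=\Pi(b+P\bar V)-\Pi Q$. Since $\B U=b+PV_U$,
\begin{equation}\label{eq:identity}
Q+\F(Q)-\B U=(Q-\Pi Q)+\Pi P(\bar V-V_U)+(\Pi\B U-\B U).
\end{equation}
By \eqref{eq:pi}, the second term has norm at most $\gamma\nrm{\bar V-V_U}$ and
the third at most $\omega(\B U)$. It remains to show that
$\nrm{\bar V-V_U}\le c$, where $c=\nrm{Q-U}+\omega(U)$.

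Suppose $\varphi_i(z)>0$, so that $d(z,z_i)<\rho$. Then
$|Q(z_i,a_j)-U(z,a)|\le c$ whenever $\|a-a_j\|<\rho$. For every $a$ there is such
a $j$, and for every $j$ we may take $a=a_j$. Hence
$|\max_jQ(z_i,a_j)-V_U(z)|\le c$. Averaging with the weights $\varphi_i(z)$ gives
the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (UAT for DQNs)}
\label{app:main}

\begin{proof}
\textbf{Step 1: Choose the Mesh.}
Let $\eta=(1-\gamma)\epsilon/6$ and $\U=\{\Qh0,Q^*\}\cup\K\cup\B\K$. If
$\Qh0\in C_g$, add to $\U$ the iterates $\B^l\Qh0$, which are continuous and
finite in number by Lemma~\ref{lem:bellman}(b,c). By
Lemma~\ref{lem:bellman}(a) and the hypothesis on $\K$, the set $\U$ is compact in
$C(K_Q)$, and hence uniformly equicontinuous. So for all small $\rho$ we have
$\omega(U)\le\eta$ for every $U\in\U$.

\medskip\noindent\textbf{Step 2: Bound One Layer.}
Each layer adds an element of the range of $\Dec$, which $\Pi$ fixes. Thus
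$\Qh l-\Pi\Qh l=\Qh0-\Pi\Qh0$, and this function has norm at most $\eta$.
Lemma~\ref{lem:block} now gives
\begin{equation}\label{eq:step}
\nrm{\Qh{l+1}-\B U}\le\gamma\nrm{\Qh l-U}+3\eta
\qquad\text{whenever } U,\B U\in\U .
\end{equation}

\medskip\noindent\textbf{Step 3: Choose the Comparison Function.}
For (a), iterate \eqref{eq:step} with $U=\B U=Q^*$, and use
$3\eta\sum_{k\ge0}\gamma^k=\epsilon/2$.

For (b), Lemma~\ref{lem:block} with $U=Q\in\K$ gives
$\nrm{\F(Q)-\Res(Q)}\le3\eta$. Also, $\F(Q)$ is a linear combination of the $M$
Lipschitz functions $\varphi_i\psi_j$, and its coefficients $\Net(\Enc Q)$ stay
bounded as $Q$ ranges over a bounded set.

For (c), iterate \eqref{eq:step} with $U=\B^l\Qh0$. The initial error is zero, so
the same geometric sum gives the first bound. By Lemma~\ref{lem:bellman}(a),
\[
\nrm{\F(\Qh l)-\Res(\Qh l)}=\nrm{\Qh{l+1}-\B\Qh l}
\le\epsilon/2+\gamma\epsilon/2<\epsilon .
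\]
Finally, $\B^L\Qh0=Q^*$ for $L\ge\lceil T/\delta\rceil$ by
Lemma~\ref{lem:bellman}(c).
\end{proof}

\section{Further Details on Other Classes of Neural Operators}
\label{app:classes}

\subsection{Other Activation Functions}

Theorem~\ref{thm:main} holds with any continuous nonpolynomial activation in
place of ReLU. For such an activation, networks with one hidden layer and biases
approximate every continuous map $\R^M\to\R^M$ uniformly on compact sets
\citep{leshno1993}. Carry out Step~1 with $\eta=(1-\gamma)\epsilon/8$, and let
$R=3\max_{U\in\U}\nrm U+\epsilon$. Replace $\Net$ by a network that is within
$\eta$ of it, in every coordinate, on $[-R,R]^M$.

The block still takes values in the range of $\Dec$, and it changes by at most
$\eta$ on inputs of norm at most $R$. So \eqref{eq:step} holds with $4\eta$ in
place of $3\eta$ as long as $\nrm{\Qh l}\le R$. The bound in (a) at depth $l$
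implies this condition, so (a) follows by induction. The proofs of (b) and (c)
then apply with $4\eta$ in place of $3\eta$.

\subsection{An Abstract Class}

Suppose the blocks must come from a class about which only Assumption~4.1 of
\citet{qi2025} is known. That assumption concerns a continuous operator on a
compact, uniformly Lipschitz family, with uniformly Lipschitz image. It provides
a block with uniformly Lipschitz outputs that approximates the operator to any
given accuracy.

Let $\Qh0=0$, as in the original proof, and choose $\rho$ with
$\omega(Q^*)\le\epsilon/2$. Apply the assumption, with accuracy $\epsilon/2$, to
the family $\{0\}$ and the operator sending $0$ to the Lipschitz function
$\Pi Q^*$. By \eqref{eq:pi}, the resulting block gives $\nrm{\Qh1-Q^*}<\epsilon$.
So the final error bound holds in every such class, and by itself it needs only
the continuity of $Q^*$. Lemma~\ref{lem:block} is what makes the layers Bellman
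updates.

\section{Illustrative Examples of Bellman Iteration and Regularity}
\label{app:examples}

Both examples satisfy Assumption~\ref{ass:mdp}, with $\St=[-1,1]$, a single
action (omitted from the notation), $h=r=0$ and $\delta<T$. They show that parts
(a) and (d) of Lemma~3.1 in \citet{qi2025} do not hold as stated.

\medskip\noindent\textbf{A jump after one update.}
Let $\sigma=0$ and $g=1$. Then
$\Res(0)=\B0=\ind{t>T-\delta}\,e^{-\lambda(T-t)}$ has a jump of size $\gamma$ at
$t=T-\delta$. Every continuous function is at distance at least $\gamma/2$ from
it. So no network started from $0$ can follow the first Bellman update to
arbitrary accuracy, although Theorem~\ref{thm:main}(a) still applies.

\medskip\noindent\textbf{A Q-function that is not Lipschitz in time.}
Let $W$ be scalar, $\sigma(s)=1-s^2$ and $g(s)=|s|$. The endpoints $\pm1$ are
absorbing, so the state stays in $\St$. Start from $0$ at time $T-u$, where
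$0<u<\delta$. By It\^o's isometry, $\Ex s_v^4\le\Ex s_v^2\le u$ for
$v\in[T-u,T]$, and so
\[
\Ex\big|s_T-(W_T-W_{T-u})\big|^2=\int_{T-u}^T\Ex s_v^4\,dv\le u^2 .
\]
Therefore
$Q^*(T-u,0)=e^{-\lambda u}\,\Ex|s_T|\ge e^{-\lambda u}\big(\sqrt{2u/\pi}-u\big)$,
whereas $Q^*(T,0)=0$. Letting $u\to0$ shows that $Q^*$ is not Lipschitz.

\end{document}
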